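\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\W}{\mathcal W}
\newcommand{\Err}{\mathcal E}
\newcommand{\mom}{\mathfrak m}
\newcommand{\bX}{\mathbf X}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\step}[1]{\par\medskip\noindent\emph{#1.}}

\begin{document}

\title{Dimension free cylindrical neural approximation of conditional laws of McKean--Vlasov equations with common noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
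A conditional cylindrical network predicts a functional of the conditional law of a McKean--Vlasov equation from $L$ integrals of the initial law and a truncated signature of the common noise. Agram, Hmioui and Rems proved that these networks are dense in $L^2$, without a rate. We give rates in $L$, the signature level, the number of mixture components and the network size.

If the coefficients and the functional are Lipschitz and have sampling error $n^{-\gamma}$, the root mean square error in dimension $d$ is at most of order $(d^2/L)^\gamma$, up to logarithms. The exponent of $L$ is optimal for every $\gamma\in[1/d,1/2]$. For Lipschitz interaction kernels $\gamma=1/2$, and kernels given by networks of polynomial size lead to a total size polynomial in the dimension and the inverse accuracy. The proof constructs test functions whose integrals can be decoded into independent samples of the measure. With Fourier moments instead, the optimal rate is exactly $L^{-1/d}$, even for interaction kernels.
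\end{abstract}

\section{Introduction}

In a McKean--Vlasov equation with common noise $W^0$, the coefficients depend on the conditional law $\mu_t=\mathcal L(X_t\mid\mathcal F_t^{W^0})$ of the state \cite{CD}. Computing a quantity $V(x,\mu_T)$ usually takes a new particle simulation for each initial law and each noise path. Agram, Hmioui and Rems \cite{AHR} proposed to learn it once, in the form
\begin{equation}\label{eq:class}
\widehat V(x,\mu_0,w)=\Psi\Bigl(x,\bigl\langle\varphi,\widehat N\bigl(\langle\psi,\mu_0\rangle,S_M(w)\bigr)\bigr\rangle\Bigr).
\end{equation}
Here $\psi$ consists of $L$ test functions, which they take to be sines and cosines, $S_M$ is the time augmented signature at level $M$, and $\widehat N$ returns a mixture of $J$ Gaussians. The pair $(\varphi,\Psi)$ is a cylindrical network in the sense of Pham and Warin \cite{PW}. Theorem~1 of \cite{AHR} shows, for bounded regular coefficients, that \eqref{eq:class} approximates every continuous square integrable $V$ in $L^2$. Rates in $L$, $M$, $J$ and the network size are left open there, as is the case of unbounded coefficients.

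One would like $\widehat N$ to run a particle method, but its inputs create two difficulties. First, it needs samples of $\mu_0$ and receives only linear statistics of $\mu_0$. Determining a law to Wasserstein accuracy $\varepsilon$ from such statistics takes about $\varepsilon^{-d}$ of them. Lemma~\ref{lem:sampler} shows that producing one sample takes only about $d^2\log^3(d/\varepsilon)$, if the test functions are suitably randomized. Second, the increments of $W^0$ have to be estimated from the signature, and the estimates anticipate the future. Lemma~\ref{lem:signature} handles this for coefficients that are merely Lipschitz.

Suppose that replacing a measure by $n$ samples changes the coefficients and $V$ by $O(n^{-\gamma})$. Our main result, Theorem~\ref{thm:main}, gives a network \eqref{eq:class} with
\[
\|V-\widehat V\|_{L^2}\le C\bigl(n^{-\gamma}+M^{-1/2}\bigr),\qquad J=n,\qquad L\le Cnd^2\log^3(2nd).
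\]
The constant does not depend on any dimension, and the distribution of the initial law is subject only to a moment bound. The size of the whole construction, test functions included, is polynomial in $n$, $M$, the dimensions and the cost of representing the coefficients and $V$. For Fourier test functions we obtain the same error plus $C_dL^{-1/d}$. Theorems~\ref{thm:lower} and~\ref{thm:fourier} show that both exponents of $L$ are optimal. Proposition~\ref{prop:density} also recovers the density theorem of \cite{AHR} with continuity replaced by measurability.

Two earlier quantitative results are closest to ours. Lyu, Yu and Schaeffer \cite[Theorems~2.4 and~2.7]{LYS} approximate Lipschitz functionals of a compactly supported measure with about $\varepsilon^{-d}$ test functions and a network of size exponential in that number. They reduce the size when the functional depends on a fixed finite set of statistics. Neufeld and Nguyen \cite{NN} obtain polynomial size for McKean--Vlasov equations with additive noise, no common noise and a deterministic starting point, so their input is a vector. Our input is an arbitrary law, and no finite set of statistics is assumed to suffice. Levin and Chandrasekaran \cite{LC} use sampling to reduce inputs that are given as point clouds. Rates for linear signature expansions are proved in \cite{HSSWZ,ABPR}.

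Several ideas are borrowed. Sampling from linear measurements is the $\ell_1$ sampling problem for data streams \cite{MW}. Lemma~\ref{lem:sampler} adapts the random rescaling of \cite{AKO,JW}, in a Poisson form related to \cite{SWZ}, and Indyk's use \cite{Indyk} of Nisan's generator \cite{Nisan}. Storing Monte Carlo randomness in network weights follows \cite{GHJW}, and polynomial projections of Brownian motion are studied in \cite{FLO}. The new step is to realize such a sampler inside a cylindrical network, which transfers particle rates to \eqref{eq:class}, and to prove that the resulting rate in $L$ is optimal. We do not claim optimality in $M$, $J$ or the size, and we do not study training.

Section~2 describes the model and the networks. Section~3 proves three lemmas and then the approximation theorem. Section~4 contains the lower bounds.

\section{Setting and notation}

We introduce the assumptions, record a standard particle estimate, and specify how networks are counted.

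\subsection{Spaces and signature coordinates}

Fix an evaluation time $T>0$ and an exponent $m>2$. The state, the idiosyncratic noise, the common noise and the target have dimensions $d$, $d_B$, $q$ and $p$. Put $D=d+d_B+q+p$. Vectors and matrices carry the Euclidean norm $|\cdot|$, and $c_R$ clips every coordinate to $[-R,R]$. For $\mu\in\mathcal P_m(\R^d)$ and a probability measure $\nu$ on $\mathcal P_m(\R^d)$, set
\[
\|\mu\|_m^m=\int|y|^m\mu(dy),\qquad \mom(\mu)=1+\|\mu\|_m^m,\qquad \mom_\nu=\int\mom(\mu)\,\nu(d\mu).
\]
For $\mathbf y=(y^1,\dots,y^n)$, write $\mu^{\mathbf y}=n^{-1}\sum_i\delta_{y^i}$ and $\|\mathbf y\|^2=n^{-1}\sum_i|y^i|^2$. Then $\W_2(\mu^{\mathbf x},\mu^{\mathbf y})\le\|\mathbf x-\mathbf y\|$.

We fix an even Schwartz probability density on $\R$ whose Fourier transform is supported in $(-1/2,1/2)$. An example is the normalized square of the Fourier transform of a narrow, even, smooth bump. Its $d$ fold product is denoted by $\varrho$.

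Let $\Prob^0$ be the law of $W^0$, and let $S_M(W^0)$ be the Stratonovich signature of $s\mapsto(s,W^0_s)$ on $[0,T]$, truncated at level $M$. We use only the $qM$ coordinates
\begin{equation}\label{eq:coords}
\int_0^T\frac{s^l}{l!}\,dW^0_s,\qquad 0\le l<M.
\end{equation}

\subsection{The target function}

Let $K\ge1$ and $0<\gamma\le1/2$. A map $F$ from $\R^d\times\mathcal P_2(\R^d)$ to a Euclidean space belongs to $\mathcal C(K,\gamma)$ if
\begin{equation}\tag{A1}
|F(0,\delta_0)|\le K,\qquad |F(x,\mu)-F(x',\mu')|\le K\bigl(|x-x'|+\W_2(\mu,\mu')\bigr),
\end{equation}
and if, for all $x$, $n\ge1$, $\mu\in\mathcal P_m(\R^d)$ and $\mathbf Y\sim\mu^{\otimes n}$,
\begin{equation}\tag{A2}
\bigl(\E|F(x,\mu^{\mathbf Y})-F(x,\mu)|^2\bigr)^{1/2}\le K\bigl(1+|x|+\|\mu\|_m\bigr)n^{-\gamma}.
\end{equation}
Unless stated otherwise, $C$ denotes constants depending only on $K,T,m$. Constants $C_d$ may also depend on $d$.

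\begin{example}[Interaction kernels]\label{ex:kernel}
Let $F(x,\mu)=f\bigl(x,\int\kappa(x,y)\mu(dy)\bigr)$ with $f$ and $\kappa$ Lipschitz. The formula for the variance of an average gives $F\in\mathcal C(K,1/2)$, where $K$ depends only on the Lipschitz constants and on $|F(0,\delta_0)|$.
\end{example}

\begin{example}[General Lipschitz dependence]
Condition (A1) implies (A2) for some $\gamma=\gamma(d,m)>0$, after enlarging $K$ by a factor depending on $d$ and $m$. For $d\ge5$ and $m\ge4$ one can take $\gamma=1/d$, since $\E\W_2^2(\mu^{\mathbf Y},\mu)\le C_d\|\mu\|_m^2n^{-2/d}$. See \cite[Theorem~1]{FG}.
\end{example}

Let $b,\sigma,\sigma^0,V\in\mathcal C(K,\gamma)$, and consider the It\^o equation
\begin{equation}\label{eq:mv}
dX_s=b(X_s,\mu_s)\,ds+\sigma(X_s,\mu_s)\,dB_s+\sigma^0(X_s,\mu_s)\,dW^0_s,\qquad \mu_s=\mathcal L(X_s\mid\mathcal F^{W^0}_s),
\end{equation}
where $X_0\sim\mu_0$, $B$ and $W^0$ are independent. It has a unique strong solution \cite[Section~2.1]{CD}. We take a version of $\mu_T$ that is jointly measurable in $\mu_0$ and the noise path $w$. As in \cite{AHR}, the squared error of a predictor $\widehat V$ is
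\[
\Err(\widehat V;\mu_0)=\iint|V(x,\mu_T)-\widehat V(x,\mu_0,w)|^2\mu_T(dx)\,\Prob^0(dw),\qquad
\Err(\widehat V;\nu)=\int\Err(\widehat V;\mu_0)\,\nu(d\mu_0).
\]

\subsection{The conditional law and its particle scheme}\label{sec:scheme}

Let $W^0,B^1,B^2,\dots$ be independent Brownian motions. Independently of them, let $(\xi^i,\widehat\xi^i)$ be i.i.d.\ square integrable pairs with $\xi^i\sim\mu_0$. Let $\overline X^i$ solve \eqref{eq:mv} with data $(\xi^i,B^i,W^0)$, and put $\overline\bX=(\overline X^1,\dots,\overline X^n)$. Given $W^0$, the variables $\overline X^i_s$ are independent with law $\mu_s$ \cite[Section~2.1]{CD}. Gronwall's lemma and the Burkholder--Davis--Gundy inequality, whose constants are dimension free in Euclidean norm, give
\begin{equation}\label{eq:moments}
\E|\overline X^i_s|^m=\E\|\mu_s\|_m^m\le C\mom(\mu_0),\qquad \E|\overline X^i_s-\overline X^i_{s'}|^2\le C\mom(\mu_0)|s-s'|.
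\end{equation}

Put $h=T/M$ and $t_j=jh$. Let $\Delta\mathbf B_j$ and $g_j$ be the increments of $(B^1,\dots,B^n)$ and $W^0$ over $[t_j,t_{j+1}]$. The Euler particle scheme $\bX_j=\bX_j(g)$ starts from $\bX_0=(\widehat\xi^i)_{i\le n}$ and follows $\bX_{j+1}=\Theta(\bX_j,\Delta\mathbf B_j,g_j)$, where
\[
\Theta(\mathbf x,\mathbf u,v)^i=x^i+h\,b(x^i,\mu^{\mathbf x})+\sigma(x^i,\mu^{\mathbf x})u^i+\sigma^0(x^i,\mu^{\mathbf x})v.
\]
For $F\in\{b,\sigma,\sigma^0\}$, the map $\mathbf F(\mathbf x)=(F(x^i,\mu^{\mathbf x}))_{i\le n}$ is $2K$ Lipschitz for $\|\cdot\|$. The next estimate is the classical coupling argument, included to track the constants.

\begin{proposition}[Particle approximation]\label{prop:particle}
With $e_0=\E|\xi^1-\widehat\xi^1|^2$,
\[
\E\|\bX_M(g)-\overline\bX_T\|^2\le C\mom(\mu_0)\bigl(n^{-2\gamma}+M^{-1}\bigr)+Ce_0.
\]
\end{proposition}

\begin{proof}
In $\mu^{\overline\bX_s}$, replace $\overline X^i_s$ by $\overline X^{n+1}_s$. This moves the measure by at most $n^{-1/2}|\overline X_s^i-\overline X_s^{n+1}|$ in $\W_2$. Given $(W^0,\overline X^i_s)$, condition (A2) applies to the new measure. With \eqref{eq:moments}, we get
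\[
\E|F(\overline X^i_s,\mu^{\overline\bX_s})-F(\overline X^i_s,\mu_s)|^2\le C\mom(\mu_0)n^{-2\gamma}.
\]
Put $e_j=\E\|\bX_j-\overline\bX_{t_j}\|^2$. For $s\in[t_j,t_{j+1}]$, it follows that
\[
\E\bigl\|(F(\overline X^i_s,\mu_s))_{i\le n}-\mathbf F(\bX_j)\bigr\|^2\le C\mom(\mu_0)(n^{-2\gamma}+h)+Ce_j.
\]
By It\^o's isometry, $e_j\le Ce_0+C\mom(\mu_0)(n^{-2\gamma}+h)+Ch\sum_{l<j}e_l$. The discrete Gronwall lemma concludes the proof.
\end{proof}

\subsection{Conditional cylindrical networks}

A \emph{network} is a finite directed acyclic graph in which each node other than an input evaluates an affine function of its predecessors, possibly followed by $t\mapsto t_+$. Its \emph{size} is the number of nodes and edges. We use three facts.
\begin{itemize}
\item Maxima and minima of two numbers, the map $\sat(t)=\min(t_+,1)$, and Boolean gates on inputs in $\{0,1\}$ are computed exactly with constant size.
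\item For $A\ge2$, multiplication on $[-A,A]^2$ is approximated within $1/A$ with size $O(\log A)$ \cite[Proposition~3]{Yar}.
\item Networks approximate continuous functions uniformly on compact sets \cite{LLPS}. By clipping, bounded networks are dense in $L^2$ of any probability measure on a Euclidean space.
\end{itemize}

A \emph{conditional cylindrical network} is a map \eqref{eq:class} in which $\psi:\R^d\to\R^L$ and $\varphi:\R^d\to\R^k$ are bounded and Lipschitz, $\Psi$ is a network, and
\[
\widehat N(z)=\sum_{j=1}^J\pi_j(z)\,\mathcal N(y_j(z),\Sigma_j).
\]
The means $y_j$ are networks, $\pi$ is the softmax of a network, and the $\Sigma_j$ are positive definite. We call $\psi$ a \emph{Fourier encoder} if its components are sines and cosines with frequencies in $\mathbb Q^d$. If $\psi$ and $\varphi$ are networks, the size of $\widehat V$ is the total size of $\psi$, $\widehat N$, $\varphi$ and $\Psi$.

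A bound on the size must account for the data of the problem. Let $\mathfrak c(n,A)$ be the least size that suffices to approximate each map $(x,\mathbf y)\mapsto F(x,\mu^{\mathbf y})$, $F\in\{b,\sigma,\sigma^0,V\}$, within $1/A$ on $[-A,A]^{d(n+1)}$. It is always finite. In Example~\ref{ex:kernel}, if $f$ and $\kappa$ are networks of size at most $S$, then $\mathfrak c(n,A)\le CnS$ for all $A$.

\section{Conditional cylindrical approximation rates}

The theorem rests on three lemmas. The first two concern the encoding of a measure, and the third concerns the common noise.

\step{Sampling from linear statistics}
We need Nisan's generator \cite[Lemma~3]{Nisan}, in the following form. Let $\omega$ be uniform in $\mathbb F_2^s$, and let $f_1,\dots,f_\beta$ be uniformly random affine maps of $\mathbb F_2^s$, all independent. For $z\in\{-1,1\}^\beta$, obtain $\omega_z$ by applying to $\omega$ the maps $f_j$ with $z_j=1$, in increasing order of $j$. Let an automaton read the letters $\omega_z$ once, in lexicographic order. There is an absolute $c_0>0$ such that, if $\beta\le c_0s$ and the automaton has at most $2^{c_0s}$ states, its acceptance probability is within $2^{-c_0s}$ of that for independent uniform letters.

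\begin{lemma}[A cylindrical sampler]\label{lem:sampler}
Let $R\ge2$ and $\lambda=\log_2(2dR)$. There is a random pair of networks, a bounded $\psi:\R^d\to\R^\ell$ and a decoder $\mathsf D:\R^\ell\to[-R,R]^d$, such that for every probability measure $\mu$ on $\R^d$,
\[
\W_2\bigl(\mathcal L(\mathsf D(\langle\psi,\mu\rangle)),\,(c_R)_\#\mu\bigr)\le1/R.
\]
Moreover, $\ell\le Cd^2\lambda^3$ and both networks have size at most $(d\lambda)^C$, with $C$ absolute.
\end{lemma}

\begin{proof}
We first build a trial on a finite set, which either fails or returns an exact sample. We then implement independent trials by networks. Set
\begin{gather*}
\delta=\frac1{32dR^4},\qquad \beta_0=\lceil\log_2(1+4R^2\sqrt d)\rceil,\qquad \beta=d\beta_0,\qquad I=\lceil330\beta\log(1/\delta)\rceil,\\
\zeta=\frac{\delta}{22I},\qquad r=\lceil6\log(1/\zeta)\rceil,\qquad N=\beta+r+\lceil\log_2(1/\zeta)\rceil.
\end{gather*}
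Then $I\le Cd\lambda^2$, $N\le Cd\lambda$, $(5/6)^r\le\zeta$ and $2^{\beta-N}\le\zeta$.

\step{An ideal trial}
Let $(p_z)$ be a probability vector on $\{-1,1\}^\beta$. For each $z$, take an independent Poisson process $\Pi_z$ on $(0,1)\times\{-1,1\}^r$ whose intensity is the uniform probability measure. Define
\[
a(z)=\sum_{(u,\theta)\in\Pi_z}\frac1u\,(1,\theta,z)\in\R^{1+r+\beta},\qquad v=(G,H,Q)=\sum_zp_z\,a(z).
\]
Let $\tau$ be an independent uniform variable on $[1,2]$. The trial \emph{accepts} if
\[
\mathsf s(v):=\min_{j\le r}|H_j|-\tfrac9{10}G>\tau.
\]
Since $|H_j|\le G$, acceptance implies $G>10$.

Give a point $(u,\theta)\in\Pi_z$ the weight $w=p_z/u$, the mark $\theta$ and the label $z$. Thus $G$ is the total weight. Call the point heavy if $w>1$, and light otherwise. Because $p_z\le1$, the heavy triples $(w,\theta,z)$ form a Poisson process with the product intensity
\begin{equation}\label{eq:product}
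w^{-2}\mathbf 1_{\{w>1\}}\,dw\otimes\mathrm{uniform}\otimes(p_z),
\end{equation}
independent of the light points.

Let $E$ be the event that the trial accepts and some point has weight above $2G/3$. That point is unique and heavy. Its label $Z$ satisfies $Z_jQ_j>G/3>3$ for all $j$. The event $E$ and the choice of the point depend only on $\tau$, the weights and the marks. By \eqref{eq:product}, the law of $Z$ given $E$ is therefore exactly $(p_z)$. Define the ideal outcome $O$ to be $Z$ on $E$, and a failure symbol $\dagger$ otherwise.

Now condition on the weights, and suppose that all are at most $2G/3$. The $H_j$ are then independent and centred, with variance at most $2G^2/3$. By Chebyshev's inequality, each satisfies $|H_j|>9G/10$ with probability at most $5/6$. Hence
\begin{equation}\label{eq:false}
\Prob(\{\text{accept}\}\setminus E)\le(5/6)^r\le\zeta.
\end{equation}

The total light weight has mean $\sum_zp_z\log(1/p_z)\le\beta$, so it is at most $2\beta$ with probability at least $1/2$. Independently, with probability $e^{-1}/(60\beta)$, there is exactly one heavy point and its weight $w$ exceeds $60\beta$. When both events occur, $\mathsf s(v)\ge w/10-3.8\beta>2$ and $w>2G/3$. Thus
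\begin{equation}\label{eq:success}
\Prob(E)\ge\frac1{330\beta}.
\end{equation}

\step{Margins}
Say that $v$ \emph{shows $\dagger$ with margin $\kappa$} if $\mathsf s(v)\le\tau-\kappa$. Say that it \emph{shows $z$ with margin $\kappa$} if $\mathsf s(v)\ge\tau+\kappa$ and $z_jQ_j\ge1+\kappa$ for all $j$. A random pair $(v,\tau)$ is \emph{$(\kappa,\epsilon)$ correct} if it can be coupled with $O$ so that it shows $O$ with margin $\kappa$ with probability at least $1-\epsilon$.

We have $\Prob(|\mathsf s(v)-\tau|<9\zeta)\le18\zeta$. Together with \eqref{eq:false}, this makes the ideal trial $(9\zeta,19\zeta)$ correct. Changing each coordinate of $v$ by at most $\zeta$ costs at most $2\zeta$ of margin. Changing the law of $(v,\tau)$ by $\zeta$ in total variation increases $\epsilon$ by at most $\zeta$.

\step{Finite precision}
Generate the number of points of $\Pi_z$ from a uniform variable, by inverting its distribution function. Keep $10N$ binary digits of this variable and of each $u$, and compute reciprocals within $2^{-10N}$. Return zero if there are more than $N+3$ points or if some $u<2^{-N-2}$. This defines a vector $\widetilde a(z,\omega_z)$ from a block $\omega_z$ of $CN^2$ random bits. Its coordinates are bounded by $2^{3N}$ and are computed by a Boolean circuit of size $N^C$. Outside an event of probability at most
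\[
\frac1{(N+4)!}+2^{-N-2}+(N+4)2^{-10N}\le2^{-N},
\]
it is within $\zeta$ of $a(z)$ in each coordinate. By a union bound over $z$, the vector $\widetilde v=\sum_zp_z\widetilde a(z,\omega_z)$ is $(7\zeta,20\zeta)$ correct.

\step{Reducing the randomness}
A small network cannot store $2^\beta$ independent blocks. For the analysis only, round each term $p_z\widetilde a(z,\omega_z)$ towards zero to the grid of mesh $2^{-N}$. The sum changes by at most $\zeta$ in each coordinate, so the rounded sum is $(5\zeta,20\zeta)$ correct.

An automaton that stores the current $z$ and the partial sum computes the rounded sum with at most $2^{CN^2}$ states. Enlarge the block length to a sufficiently large multiple $s$ of $N^2$, and take the blocks from Nisan's generator. Since the set of accepting states is arbitrary, the law of the rounded sum changes by at most $\zeta$ in total variation. Undoing the rounding, we find that $\widetilde v$ with these blocks is $(3\zeta,21\zeta)$ correct.

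The automaton depends on $(p_z)$, but the generator does not. For each fixed seed, $z\mapsto\widetilde a(z,\omega_z)$ is computed by a circuit, and hence by a network, of size $N^C$.

\step{Realization of the test functions}
Let $U$ be an independent uniform variable on $[0,1)$, and put
\[
t_l(x)=(2^{\beta_0}-1)\frac{c_R(x_l)+R}{2R}+U,\qquad 1\le l\le d.
\]
Let $z(x)\in\{-1,1\}^\beta$ list the binary digits of the integers $\lfloor t_l(x)\rfloor$, with $0$ recorded as $-1$. An affine map $\Gamma:[0,1]^\beta\to[-R,R]^d$ sends these digits to the point with coordinates $-R+2R\lfloor t_l(x)\rfloor/(2^{\beta_0}-1)$. That point is within $1/(2R)$ of $c_R(x)$.

Put $\zeta'=\zeta^22^{-3N-1}/d$. Starting from $t=t_l(x)$, for $i=\beta_0-1,\dots,0$ compute $y=\sat((t-2^i)/\zeta')$ and replace $t$ by $t-2^iy$. This network returns the exact digits outside the set $\mathcal B$ of points $x$ for which some $t_l(x)$ has fractional part below $\zeta'$. We have $\E\mu(\mathcal B)\le d\zeta'$.

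Take $I$ independent seeds and thresholds $\tau_i$. For each seed, compose the digit network with $z\mapsto\widetilde a(z,\omega_z)$ and clip at $2^{3N}$. Let $\psi$ collect the outputs, so that $\ell=I(1+r+\beta)\le Cd^2\lambda^3$. Write $\langle\psi,\mu\rangle=(v_1,\dots,v_I)$.

Given $U$, let $(p_z)$ be the image of $\mu$ under $z(\cdot)$, and let $\widetilde v_1,\dots,\widetilde v_I$ be the corresponding independent trials. For all $i$,
\[
|v_i-\widetilde v_i|_\infty\le2^{3N+1}\mu(\mathcal B).
\]
By Markov's inequality, the right side exceeds $\zeta$ with probability at most $\zeta$. We can therefore couple the trials with ideal outcomes $O_1,\dots,O_I$, independent given $U$, so that with probability at least $1-22I\zeta=1-\delta$, every $v_i$ shows $O_i$ with margin $\zeta$.

\step{Realization of the decoder}
Let $Q_{ij}$ be the $j$th $Q$ coordinate of $v_i$. Define
\[
\alpha_i=\sat\Bigl(\frac{\mathsf s(v_i)-\tau_i}\zeta\Bigr),\quad
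\alpha_i'=\sat\Bigl(\alpha_i-\sum_{l<i}\alpha_l\Bigr),\quad
y_j=\sat\Bigl(\sum_i\bigl(\sat(Q_{ij})+\alpha_i'-1\bigr)_+\Bigr),
\]
and set $\mathsf D=\Gamma(y)$. Both $\psi$ and $\mathsf D$ have size at most $(d\lambda)^C$. On the event just described, $y$ lists the digits of the first $O_i\ne\dagger$.

By \eqref{eq:success}, such an outcome exists with probability at least $1-\delta$. Given $U$ and its existence, it has law $(p_z)$. So $\mathsf D(\langle\psi,\mu\rangle)$ can be coupled with $Y\sim\mu$ to lie within $1/(2R)$ of $c_R(Y)$ with probability at least $1-2\delta$. Both points always belong to $[-R,R]^d$. The Wasserstein distance is thus at most $1/(2R)+2R\sqrt{2d\delta}=1/R$.
\end{proof}

\step{Fourier moments}
For trigonometric moments on the torus, the rate $L^{-1/d}$ in $\W_1$ is known; see \cite{CHKW}. To keep this exponent in $\W_2$ on the whole space, we use one lattice of frequencies for each dyadic scale. The transport is modelled on the multiscale couplings used in \cite{FG}.

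\begin{lemma}[Quantitative Fourier separation]\label{lem:fourier}
For every $L\ge1$ there is a Fourier encoder $\psi$ with at most $L$ components such that, for $\mu,\mu'\in\mathcal P_m(\R^d)$,
\[
\langle\psi,\mu\rangle=\langle\psi,\mu'\rangle\quad\Longrightarrow\quad\W_2^2(\mu,\mu')\le C_d\bigl(\mom(\mu)+\mom(\mu')\bigr)L^{-2/d}.
\]
\end{lemma}

\begin{proof}
Write $\mom=\mom(\mu)+\mom(\mu')$. For $N\ge1$, put
\[
\alpha=\frac{m-2}4,\qquad h_j=\frac{2^{(1+\alpha)j}}N,\qquad j_*=\Bigl\lceil\frac{\log_2N}{2\alpha}\Bigr\rceil.
\]
For $0\le j\le j_*$, use the nonzero frequencies $\xi\in2^{-j}\mathbb Z^d$ with $|\xi|_\infty<1/(2h_j)$. Their total number is at most $\sum_j(2N2^{-\alpha j})^d\le C_dN^d$. Since the claim is trivial for bounded $L$, it suffices to prove $\W_2^2(\mu,\mu')\le C_d\mom N^{-2}$.

\step{Smoothed laws}
Let $Y\sim\mu$ and $Y'\sim\mu'$. Let $Z_0,Z_1,\dots$ be independent of them and of each other, with density $\varrho$. Put $\Sigma_j=\sum_{i\le j}h_iZ_i$, and let $\eta_j,\eta_j'$ be the laws of $Y+\Sigma_j$ and $Y'+\Sigma_j$. For $j\le j_*$ we have $h_j2^{-j}\le C2^{-\alpha j}$. Using the moment of order $m$ of $Y,Y'$ and the moment of order $m/\alpha$ of $\Sigma_j$, we obtain
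\begin{equation}\label{eq:tails}
\int_{|y|>2^j}|y|^2(\eta_j+\eta_j')(dy)\le C_d\mom\,2^{(2-m)j}.
\end{equation}
The Fourier transforms of $\eta_j$ and $\eta_j'$ vanish for $|\xi|_\infty\ge1/(2h_j)$, so they agree on all of $2^{-j}\mathbb Z^d$. Hence the two laws agree modulo $2\pi2^j\mathbb Z^d$. Their difference is therefore controlled by their mass outside the central period cube, and \eqref{eq:tails} gives
\begin{equation}\label{eq:tv}
|\eta_j-\eta_j'|(\R^d)\le C_d\mom\,2^{-mj}.
\end{equation}

\step{Stopping the two walks}
Suppose that after step $j$ the unstopped parts of the two walks have subprobability laws $a_j,a_j'$ with $a_j-a_j'=\eta_j-\eta_j'$. This holds for $j=0$. Stop the first walk with probability $d(a_j\wedge a_j')/da_j$, evaluated at its position, and treat the second symmetrically. The stopped parts have the same law. The survivors have laws $(\eta_j-\eta_j')_\pm$, so the identity persists after the next step. At step $j_*$, stop the survivors as well.

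Let $\tau$ be either stopping time. Orthogonality of the increments and \eqref{eq:tv} give
\[
\E|\Sigma_\tau|^2=\E|Z_0|^2\sum_jh_j^2\,\Prob(\tau\ge j)\le C_d\mom N^{-2}\sum_j2^{(2+2\alpha-m)j}\le C_d\mom N^{-2}.
\]
The two stopped laws differ only by the final survivors. By \eqref{eq:tails} and \eqref{eq:tv}, these have second moment at most $C_d\mom2^{(2-m)j_*}\le C_d\mom N^{-2}$. The triangle inequality for $\W_2$ finishes the proof.
\end{proof}

\step{Driving the scheme by the signature}
The next lemma keeps the part of the common noise seen by \eqref{eq:coords} and resamples the rest.

\begin{lemma}[Resampling the common noise]\label{lem:signature}
In the setting of Section~\ref{sec:scheme}, let $W'$ be a further independent Brownian motion in $\R^q$. There is $\widetilde g=(\widetilde g_j)_{j<M}$ with the law of $g$, equal to a fixed linear function of \eqref{eq:coords} plus a function of $W'$, such that
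\[
\E\|\bX_M(g)-\bX_M(\widetilde g)\|^2\le C\bigl(1+\E\|\bX_0\|^2\bigr)M^{-1}.
\]
\end{lemma}

\begin{proof}
Let $P$ be the orthogonal projection of $L^2[0,T]$ onto polynomials of degree less than $M$, and let $P^\perp$ be the complementary projection. With $\mathbf 1_j$ the indicator of $[t_j,t_{j+1})$, put
\[
\widetilde g_j=\int_0^TP\mathbf 1_j\,dW^0+\int_0^TP^\perp\mathbf 1_j\,dW'.
\]
This has the stated form and law. Mollifying the three maps $\mathbf F$ preserves their Lipschitz constants, so by Fatou's lemma we may assume that they are smooth. Write $\Lambda=1+\E\|\bX_0\|^2$.

\step{Conditional variance}
Given $\bX_0$, the $B^i$ and \eqref{eq:coords}, the vectors $g$ and $\widetilde g$ are independent and have the same Gaussian law. Its covariance blocks are $\langle P^\perp\mathbf 1_i,P^\perp\mathbf 1_j\rangle I_q$. Put $\mathcal D_j=\partial\bX_M/\partial g_j$ and $\mathcal D(s)=\sum_j\mathbf 1_j(s)\mathcal D_j$. The Gaussian Poincar\'e inequality, summed over coordinates, gives
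\begin{equation}\label{eq:poincare}
\E\|\bX_M(g)-\bX_M(\widetilde g)\|^2\le2\,\E\int_0^T\|P^\perp\mathcal D(s)\|^2\,ds.
\end{equation}

\step{Regularity of the derivative}
Let $\mathcal J_{i,j}$ be the Jacobian of $\bX_j$ with respect to $\bX_i$. One linearized Euler step multiplies a conditional second moment by at most $(1+2Kh)^2+8K^2h$. Hence, for $v$ measurable at time $t_i$,
\[
\E\|\mathcal J_{i,j}v\|^2\le C\,\E\|v\|^2,\qquad \E\|\mathcal J_{i,j}v-v\|^2\le C(j-i)h\,\E\|v\|^2.
\]
The second bound follows from the first by summing the drift and martingale increments. In the same way, $\E\|\bX_j\|^2\le C\Lambda$ and $\E\|\bX_j-\bX_i\|^2\le C\Lambda(j-i)h$.

Since $\mathcal D_j=\mathcal J_{j+1,M}\boldsymbol\sigma^0(\bX_j)$, for $i<j$ we have
\[
\mathcal D_i-\mathcal D_j=\mathcal J_{j+1,M}\bigl[(\mathcal J_{i+1,j+1}-\mathrm{Id})\boldsymbol\sigma^0(\bX_i)+\boldsymbol\sigma^0(\bX_i)-\boldsymbol\sigma^0(\bX_j)\bigr].
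\]
The bracket is measurable at time $t_{j+1}$. Applying the preceding bounds column by column yields
\begin{equation}\label{eq:holder}
\E\|\mathcal D(s)-\mathcal D(s')\|^2\le C\Lambda\bigl(|s-s'|+h\bigr).
\end{equation}

\step{Polynomial approximation}
Let $\mathsf k$ be the Fej\'er--Korovkin probability density on $[-\pi,\pi]$, proportional to $|\sum_{l=1}^M\sin(\pi l/(M+1))e^{ilu}|^2$. It is an even trigonometric polynomial of degree less than $M$. It satisfies $\int\cos u\,\mathsf k(u)\,du=\cos(\pi/(M+1))$, and therefore $\int|u|\,\mathsf k(u)\,du\le C/M$. With $s(\vartheta)=T(1+\cos\vartheta)/2$, the formula
\[
\mathcal Q(s(\vartheta))=\int_{-\pi}^\pi\mathcal D(s(\vartheta+u))\,\mathsf k(u)\,du
\]
defines a polynomial $\mathcal Q$ of degree less than $M$. Jensen's inequality and \eqref{eq:holder} give $\E\|\mathcal D(s)-\mathcal Q(s)\|^2\le C\Lambda/M$ for all $s<T$. Since $\int\|P^\perp\mathcal D\|^2\le\int\|\mathcal D-\mathcal Q\|^2$, the claim follows from \eqref{eq:poincare}.
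\end{proof}

\begin{theorem}[Conditional cylindrical approximation rates]\label{thm:main}
Let $b,\sigma,\sigma^0,V\in\mathcal C(K,\gamma)$, and let $n,M\ge1$ be integers. Below, $C$ depends only on $K,T,m$.
\begin{enumerate}
\item[(i)] There is a random conditional cylindrical network $\widehat V$, which uses only the signature coordinates \eqref{eq:coords}, such that for every $\mu_0\in\mathcal P_m(\R^d)$,
\begin{equation}\label{eq:main}
\E\,\Err(\widehat V;\mu_0)\le C\mom(\mu_0)\bigl(n^{-2\gamma}+M^{-1}\bigr).
\end{equation}
It has $J=n$ and $L=k\le Cnd^2\log^3(2nd)$. With $A=(nMD)^C$, its size is at most
\begin{equation}\label{eq:size}
CnM\,\mathfrak c(n,A)+M(n+M)(D\log A)^C.
\end{equation}
In particular, for every $\nu$ with $\mom_\nu<\infty$, a deterministic network with these dimensions and this size satisfies
\[
\Err(\widehat V;\nu)\le C\mom_\nu\bigl(n^{-2\gamma}+M^{-1}\bigr).
\]
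\item[(ii)] For every such $\nu$ and every $L\ge1$, there is a conditional cylindrical network with the Fourier encoder of Lemma~\ref{lem:fourier}, and with $J$, $k$ and $M$ as in (i), such that
\[
\Err(\widehat V;\nu)\le C\mom_\nu\bigl(n^{-2\gamma}+M^{-1}\bigr)+C_d\mom_\nu L^{-2/d}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The law network decodes $n$ particles and moves them by the Euler scheme. The cylindrical layer draws $n$ new samples from the predicted law and evaluates $V$ on them. Put
\[
R=2n^{\max\{1,1/(m-2)\}},\qquad A_0=nDR.
\]
Then $R\ge n$ and
\begin{equation}\label{eq:clip}
|x-c_R(x)|^2\le R^{2-m}|x|^m\le|x|^m/n.
\end{equation}

\step{The initial particles}
Take $n$ independent copies $(\psi^i,\mathsf D^i)$ of the pair in Lemma~\ref{lem:sampler}, and let $\psi=(\psi^1,\dots,\psi^n)$. This gives the stated bound on $L$. For fixed $\mu_0$, the points $\widehat\xi^i=\mathsf D^i(\langle\psi^i,\mu_0\rangle)$ are i.i.d. For the analysis, couple each of them optimally with $\xi^i\sim\mu_0$. Lemma~\ref{lem:sampler} and \eqref{eq:clip} give
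\begin{equation}\label{eq:e0}
e_0=\E|\xi^1-\widehat\xi^1|^2\le C\mom(\mu_0)/n.
\end{equation}
In view of part (ii), we keep $e_0$ explicit and set
\[
\Lambda=\mom(\mu_0)+e_0,\qquad \eta=\mom(\mu_0)\bigl(n^{-2\gamma}+M^{-1}\bigr)+e_0.
\]
Note that $1+\E\|\bX_0\|^2\le C\Lambda$ and $\Lambda(n^{-1}+M^{-1})\le2\eta$.

\step{The conditional law network}
Draw $B^1,\dots,B^n$ and $W'$ independently, as random parameters. The increments $\Delta\mathbf B_j$ are then biases of the network, and $\widetilde g$ is an affine layer of size $O(qM^2)$ applied to \eqref{eq:coords}. Proposition~\ref{prop:particle} and Lemma~\ref{lem:signature} give
\begin{equation}\label{eq:ideal}
\E\|\bX_M(\widetilde g)-\overline\bX_T\|^2\le C\eta.
\end{equation}

In $\Theta$, replace the coefficients and the scalar multiplications by networks with accuracy $1/A$ on the cubes of radius $A$. The resulting network $\widehat\Theta$ has size at most $Cn(\mathfrak c(n,A)+D^2\log A)$. Suppose that all entries of its arguments lie in $[-A_0,A_0]$. The coefficients are then bounded by $CDA_0$. If the exponent in $A=(nMD)^C$ is large enough, it follows that
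\[
\|\widehat\Theta-\Theta\|\le CD^2A_0/A\le\frac1{nM}.
\]
Iterate $\widehat\Theta$ for $M$ steps from $\bX_0$, with increments $(\Delta\mathbf B_j,\widetilde g_j)$, and apply $c_R$ to the result. Call the output $\widehat\bX$, and let $\widehat N$ return
\[
\widehat\mu=\frac1n\sum_{i=1}^n\mathcal N\Bigl(\widehat X^i,\frac1{nd}I_d\Bigr).
\]

\step{Accuracy of the law network}
Define an auxiliary scheme $\bX'$ which uses $\widehat\Theta$ when all arguments have entries in $[-A_0,A_0]$, and $\Theta$ otherwise. It is adapted to the filtration generated by $\bX_0$ and the independent Gaussian increments $(\Delta\mathbf B_j,\widetilde g_j)$. It follows the Euler recursion up to additive errors of total norm at most $1/n$. Doob's inequality and Gronwall's lemma give
\[
\E\max_j\|\bX'_j-\bX_j(\widetilde g)\|^2\le Cn^{-2},\qquad \E\max_j\|\bX_j'\|^2\le C\Lambda.
\]
Every entry of $\bX_j'$ is bounded by $\sqrt n\|\bX_j'\|$. The sum of the squares of all increments has mean $T(nd_B+q)$. So some argument leaves the cube with probability at most $C\Lambda nD/A_0^2$. Outside this event, $\widehat\bX=c_R(\bX_M')$. Therefore
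\[
\E\|\widehat\bX-c_R(\bX_M')\|^2\le4dR^2\,\frac{C\Lambda nD}{A_0^2}\le\frac{C\Lambda}n.
\]
Put $\overline\mu=\mu^{\overline\bX_T}$. The map $c_R$ is $1$ Lipschitz, and $\W_2^2(\widehat\mu,\mu^{\widehat\bX})\le1/n$. Combining the last two displays with \eqref{eq:ideal}, \eqref{eq:clip} and \eqref{eq:moments}, we obtain
\begin{equation}\label{eq:law}
\E\,\W_2^2(\widehat\mu,\overline\mu)\le C\eta.
\end{equation}

\step{The cylindrical layer}
Take $n$ further independent copies $(\varphi^i,\mathsf D_i)$ of the sampler, and let $\varphi=(\varphi^1,\dots,\varphi^n)$. Let $V_A$ be the network for $V$ in the definition of $\mathfrak c(n,A)$. Set
\[
\Psi(x,v_1,\dots,v_n)=V_A\bigl(c_R(x),\mathsf D_1(v_1),\dots,\mathsf D_n(v_n)\bigr).
\]
Fix $x\in\R^d$, $\mu\in\mathcal P_m(\R^d)$ and $\mu'\in\mathcal P_2(\R^d)$. The points $\widehat Y^i=\mathsf D_i(\langle\varphi^i,\mu'\rangle)$ are i.i.d. By Lemma~\ref{lem:sampler} and \eqref{eq:clip}, they can be coupled with $\mathbf Y\sim\mu^{\otimes n}$ so that
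\[
\bigl(\E\|\widehat{\mathbf Y}-\mathbf Y\|^2\bigr)^{1/2}\le R^{-1}+\W_2(\mu',\mu)+\bigl(\mom(\mu)/n\bigr)^{1/2}.
\]
By (A1),
\[
|V(x,\mu)-\Psi(x,\langle\varphi,\mu'\rangle)|\le|V(x,\mu)-V(x,\mu^{\mathbf Y})|+K|x-c_R(x)|+K\|\widehat{\mathbf Y}-\mathbf Y\|+A^{-1}.
\]
Using (A2) for the first term, we get
\begin{equation}\label{eq:head}
\E|V(x,\mu)-\Psi(x,\langle\varphi,\mu'\rangle)|^2\le C\bigl(|x|^m+\mom(\mu)\bigr)n^{-2\gamma}+C\,\W_2^2(\mu,\mu').
\end{equation}

\step{Integration}
Given $W^0$, the point $x=\overline X_T^{n+1}$ has law $\mu_T$ and is independent of $\overline\mu$ and of all network parameters. Thus
\[
\E\,\Err(\widehat V;\mu_0)=\E|V(x,\mu_T)-\Psi(x,\langle\varphi,\widehat\mu\rangle)|^2.
\]
Conditioning on $(W^0,x)$, we deduce from (A2) and \eqref{eq:moments} that $\E|V(x,\mu_T)-V(x,\overline\mu)|^2\le C\eta$. Next apply \eqref{eq:head} conditionally, with $\mu=\overline\mu$ and $\mu'=\widehat\mu$. By \eqref{eq:moments} and \eqref{eq:law},
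\begin{equation}\label{eq:final}
\E\,\Err(\widehat V;\mu_0)\le C\mom(\mu_0)\bigl(n^{-2\gamma}+M^{-1}\bigr)+Ce_0.
\end{equation}
Together with \eqref{eq:e0}, this proves \eqref{eq:main}.

The network consists of $2n$ samplers, the affine layer, $M$ copies of $\widehat\Theta$, the clippings and $V_A$. Adding their sizes gives \eqref{eq:size}. The distribution of the parameters does not depend on $\mu_0$. We may therefore integrate \eqref{eq:main} against $\nu$ and choose a realization whose error is at most the mean. This proves (i).

\step{The Fourier encoder}
Only the initial particles change. Let $\psi$ be as in Lemma~\ref{lem:fourier}, and put $z=\langle\psi,\mu_0\rangle$. Let $\nu_z$ be the conditional distribution of $\mu_0$ given $z$ under $\nu$, and set $\mu^z=\int\mu'\,\nu_z(d\mu')$. Convexity of $\W_2^2$ and Lemma~\ref{lem:fourier} give
\[
\int\W_2^2(\mu_0,\mu^z)\,\nu(d\mu_0)\le\iint\W_2^2(\mu_0,\mu')\,\nu_z(d\mu')\,\nu(d\mu_0)\le C_d\mom_\nu L^{-2/d}.
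\]
Choose a Borel map $f$ such that $f(z,U)\sim\mu^z$ when $U$ is uniform on $[0,1]$. It is square integrable for the joint law of $(z,U)$, so some network $\mathsf D$ is within $L^{-1/d}$ of it in $L^2$. Take $\widehat\xi^i=\mathsf D(z,U^i)$, with independent uniform parameters $U^i$. Then $\int e_0\,d\nu\le C_d\mom_\nu L^{-2/d}$. Integrating \eqref{eq:final} and choosing a realization proves (ii).
\end{proof}

\begin{remark}[Polynomial size]
Suppose that $b,\sigma,\sigma^0,V$ are as in Example~\ref{ex:kernel}, with networks of size at most $S$, and that $\mom_\nu\le2$. For $\varepsilon\in(0,1)$, take $n=M=\lceil C\varepsilon^{-2}\rceil$. Then root mean square error $\varepsilon$ is reached with
\[
L\le Cd^2\varepsilon^{-2}\log^3(2d/\varepsilon),\qquad \text{size}\le CS\varepsilon^{-6}+\varepsilon^{-4}\bigl(D\log(2/\varepsilon)\bigr)^C.
\]
If the values $|F(0,\delta_0)|$ and the norms $\|\mu_0\|_m$ are of order $\sqrt d$, apply the theorem to $X/\sqrt d$ and the rescaled target. This replaces $\varepsilon$ by $\varepsilon/\sqrt d$.
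\end{remark}

\begin{remark}[Scope]
In (i), the distribution of $\psi$ and $\varphi$ depends only on $n,d,m$, and that of $\widehat N$ does not depend on $V$. Taking $\mu'=\mu$ in \eqref{eq:head} gives the same rate for the unconditional networks of \cite{PW}. The test functions can be as large as $2^{Cd\log(2nd)}$, and their integrals are treated as exact, as in \cite{AHR}. Part (ii) gives no bound on the size of its decoder.
\end{remark}

If no rate is required, all regularity assumptions can be dropped.

\begin{proposition}[Density under measurability]\label{prop:density}
Let $\nu$ be any probability measure on $\mathcal P_2(\R^d)$, and let $(\mu_0,w)\mapsto\mu_T\in\mathcal P_2(\R^d)$ be any Borel map. If $V$ is Borel and $\Err(0;\nu)<\infty$, then $\inf\Err(\widehat V;\nu)=0$ over conditional cylindrical networks with Fourier encoders.
\end{proposition}

\begin{proof}
A countable family of Borel functions that separates the points of a Polish space generates its Borel $\sigma$ field. By martingale convergence, bounded networks of finitely many of these functions are dense in $L^2$ of any probability measure.

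Apply this to the coordinates of $x$ and the rational Fourier moments of $\mu$, under the law of $(x,\mu_T)$. It approximates $V$ by $\Psi(x,\langle\varphi,\mu\rangle)$ with $\Psi$ Lipschitz and $\varphi$ bounded and Lipschitz. It remains to approximate $\langle\varphi,\mu_T\rangle$ in $L^2$.

Given $\eta>0$, choose a finite Borel partition $(A_j)$ of $\R^d$ and Gaussian laws $\mathcal N_j$ such that $|\varphi-\langle\varphi,\mathcal N_j\rangle|\le\eta$ on $A_j$. With $\pi_j=\mu_T(A_j)$, we have $|\langle\varphi,\mu_T-\sum_j\pi_j\mathcal N_j\rangle|\le\eta$.

The rational Fourier moments of $\mu_0$ and the integrals \eqref{eq:coords}, defined pathwise by integration by parts and taken for all $M$, separate the pairs $(\mu_0,w)$. So networks of finitely many of them approximate $\log(\pi_j+\eta')$ in $L^2$, for any $\eta'>0$. Since softmax is Lipschitz, a small $\eta'$ gives an arbitrarily good approximation of $\pi$.
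\end{proof}

\section{Lower bounds}

We now show that the exponents of $L$ cannot be improved. It is enough to take $b=\sigma=\sigma^0=0$, so that $\mu_T=\mu_0$. A \emph{predictor based on $\psi$} is any Borel function of $(x,\langle\psi,\mu_0\rangle,w)$. This includes \eqref{eq:class} with any signature level, any number of components and any size.

\subsection{Arbitrary test functions}

For $\mom_\nu\le2$, Theorem~\ref{thm:main}(i) with $M=n$ gives a squared error of at most $C(d^2\log^3(2Ld)/L)^{2\gamma}$ from $L$ test functions. The following bound matches it in $L$ up to logarithms. Its proof uses two priors with matching moments, a method from nonparametric statistics \cite{LNS}.

\begin{theorem}[Optimality of the sampling exponent]\label{thm:lower}
There is an absolute $c>0$ with the following property. For $d\ge2$, $\gamma\in[1/d,1/2]$ and $L\ge1$, there are $V\in\mathcal C(1,\gamma)$ and $\nu$ with $\mom_\nu\le2$ such that every predictor based on any bounded Borel $\psi:\R^d\to\R^L$ satisfies
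\[
\Err(\widehat V;\nu)\ge c\,L^{-2\gamma}/\log(2L).
\]
\end{theorem}

\begin{proof}
Put $r=2L$ and $N=C_0L$, where $C_0$ is a large absolute integer.

\step{Two priors}
Let $P_0$ be uniform on $\{-1,1\}^N$. By Carath\'eodory's theorem, some law $P_1$ on this set has the same moments up to degree $r$ and a support $\mathcal S$ with
\[
|\mathcal S|\le\sum_{j\le r}\binom Nj\le(eN/r)^r.
\]
Under hypothesis $i\in\{0,1\}$, let $v=s+30Z$, where $s\sim P_i$ and $Z$ is an independent standard Gaussian vector. Put $\Phi(v)=\max_{\theta\in\mathcal S}\theta\cdot v/N$.

Under hypothesis $0$, a subgaussian union bound gives
\[
\Prob(\Phi(v)>1/3)\le(eC_0/2)^{2L}\exp\bigl(-N/(18\cdot901)\bigr).
\]
Under hypothesis $1$ we have $\Phi(v)\ge1+30s\cdot Z/N$, so $\Prob(\Phi(v)<2/3)\le8100/N$. Fix $C_0$ so that both probabilities are at most $0.01$ for all $L$.

\step{Linear statistics do not distinguish them}
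Let $\Pi$ be an $L\times N$ matrix with orthonormal rows, and let $f:\R^L\to[0,1]$ be Borel. Set $G(y)=\E f(y+30\Pi Z)$. The Hermite polynomial of degree $r$ has Gaussian $L^2$ norm $\sqrt{r!}$. Hence derivatives of $G$ of order $r$ in a unit direction are bounded by $30^{-r}\sqrt{r!}$. So $G$ differs from its Taylor polynomial of degree $r-1$ at zero by at most $|y|^r/(30^r\sqrt{r!})$.

At $y=\Pi s$, both this polynomial and $|y|^r$ have the same mean under $P_0$ and $P_1$. Jensen's inequality, conditionally on the signs of $Z$, gives
\[
\E|\Pi s|^r\le(\pi/2)^L\,\E|\Pi Z|^{2L}\le(3\pi L/2)^L.
\]
Since $\sqrt{r!}\ge(2L/e)^L$, the two means of $G(\Pi s)$ differ by at most $2(3\pi e/3600)^L\le0.02$. Thus the two laws of $\Pi v$ are within $0.02$ in total variation.

\step{The functional}
By comparison of volumes, the unit ball contains $2N$ points $y_i^\pm$ at mutual distance at least $\rho=(2N)^{-1/d}$. Define
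\[
\phi_i(y)=\Bigl(1-\frac{2|y-y_i^+|}\rho\Bigr)_+-\Bigl(1-\frac{2|y-y_i^-|}\rho\Bigr)_+,\qquad
V(\mu)=\frac{N^{-\gamma}}4\max_{\theta\in\mathcal S}\sum_i\theta_i\langle\phi_i,\mu\rangle.
\]
The bumps do not overlap, so $\sum_i\theta_i\phi_i$ is bounded by $1$ and is $2/\rho$ Lipschitz. As $\gamma\ge1/d$, condition (A1) holds with $K=1$.

For $\mathbf Y\sim\mu^{\otimes n}$, the sum $\sum_i|\langle\phi_i,\mu^{\mathbf Y}-\mu\rangle|$ is at most $2$. Its $L^2$ norm is at most $\sqrt{N/n}$, because $\sum_i\phi_i^2\le1$. Since $\min\{2,\sqrt{N/n}\}\le2(N/n)^\gamma$, condition (A2) also holds with $K=1$.

\step{The training measure}
Choose $a\le C\sqrt{\log N}$, with $C$ absolute, so that $\Prob(|v|_\infty>a/2)\le0.01$ under both hypotheses. Put $u=c_{1/2}(v/a)$ and
\[
\mu_{(u)}=\frac1{2N}\sum_i\bigl[(1+u_i)\delta_{y_i^+}+(1-u_i)\delta_{y_i^-}\bigr].
\]
Let $\nu$ be the law of $\mu_{(u)}$ under the equal mixture of the hypotheses. Set $\Delta=N^{-\gamma}/(12a)$. When no clipping occurs, $V(\mu_{(u)})=3\Delta\Phi(v)$. Thus $V\le\Delta$ under hypothesis $0$ and $V\ge2\Delta$ under hypothesis $1$, each with probability at least $0.98$.

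The vector $\langle\psi,\mu_{(u)}\rangle$ is affine in $u$, so it is a function of $\Pi u$ for some $\Pi$ as above. Allowing for clipping, its two laws are within $0.04$ in total variation. Comparing any function of this vector with $3\Delta/2$ gives a test whose two error probabilities sum to at least $0.96$. Such a function therefore misses $V$ by at least $\Delta/2$ with $\nu$ probability at least $0.46$.

This applies to the predictor for each fixed $(x,w)$. Every $\mu_{(u)}$ dominates one half of the uniform law on the points $y_i^\pm$. Hence $\Err(\widehat V;\nu)\ge\Delta^2/20$, which is the claim.
\end{proof}

\subsection{Fourier moments and fixed test functions}

The last result shows that the term $L^{-2/d}$ in Theorem~\ref{thm:main}(ii) is necessary even when $\gamma=1/2$, however the frequencies are chosen. It also shows that the test functions in part (i) must be random or adapted to $\nu$.

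\begin{theorem}[Dimension dependence of Fourier and fixed encoders]\label{thm:fourier}
There is $c=c(m)>0$ with the following property. For all $d,L\ge1$ there is $V(x,\mu)=\int\kappa(x,y)\mu(dy)$ in $\mathcal C(1,1/2)$ such that:
\begin{enumerate}
\item[(i)] for some $\nu$ with $\mom_\nu\le2$, every predictor based on sines and cosines at any $L$ frequencies in $\R^d$ satisfies $\Err(\widehat V;\nu)\ge c\,d^{-2}L^{-2/d}$;
\item[(ii)] for each bounded Borel $\psi:\R^d\to\R^L$, there is $\nu$ with $\mom_\nu\le2$ for which every predictor based on $\psi$ satisfies the same bound.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $N=\lceil(4L)^{1/d}\rceil$ and $\mathcal A=\{1,\dots,N\}^d$. We start from the kernel
\[
\kappa(x,y)=\sum_{a\in\mathcal A}\Bigl(\frac1{2N}-\Bigl|x-\frac aN\Bigr|_\infty\Bigr)_+\cos(a\cdot y)
\]
and normalize at the end. It is $1$ Lipschitz in $x$, $\sqrt d$ Lipschitz in $y$, and zero at $x=0$. Since $\widehat\varrho$ vanishes at nonzero integer points, the functions $e_a(y)=\sqrt2\cos(a\cdot y)$ are centred and orthonormal in $L^2(\varrho)$.

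\step{Fourier moments}
Let $\nu$ be uniform on the probability measures
\[
\mu_{a,\pm}=\tfrac12\delta_{a/N}+\tfrac12\bigl(1\pm\cos(a\cdot y)\bigr)\varrho(y)\,dy,\qquad a\in\mathcal A.
\]
The Fourier transform of $\mu_{a,+}-\mu_{a,-}$ vanishes outside the open cubes of side $1$ centred at $\pm a$. These cubes are disjoint as $a$ varies. So for at least half of the indices $a$, the $L$ frequencies do not distinguish the two signs. Both measures give mass $1/2$ to $a/N$, and
\[
V(a/N,\mu_{a,+})-V(a/N,\mu_{a,-})=\frac1{4N}.
\]
It follows that $\Err(\widehat V;\nu)\ge\frac14(8N)^{-2}$.

\step{Fixed test functions}
Let $P$ be the orthogonal projection of $L^2(\varrho)$ onto the span of $1,\psi_1,\dots,\psi_L$. By Bessel's inequality, $\sum_a\|Pe_a\|^2_{L^2(\varrho)}\le L+1\le N^d/2$. So some $f=e_a-Pe_a$ satisfies
\[
\tfrac12\le\int f^2\varrho=\int fe_a\varrho\le1.
\]
As $\int f\varrho=0$ and $|e_a|\le\sqrt2$, the number $\alpha=\int f_+\varrho=\int f_-\varrho$ lies in $[1/(4\sqrt2),1/2]$. The probability measures
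\[
\mu_\pm=\tfrac12\delta_{a/N}+\frac1{2\alpha}f_\pm(y)\varrho(y)\,dy
\]
have the same integrals of $\psi$, whereas
\[
V(a/N,\mu_+)-V(a/N,\mu_-)=\frac1{4\sqrt2N\alpha}\int f^2\varrho\ge\frac1{4\sqrt2N}.
\]
For $\nu$ uniform on $\{\mu_+,\mu_-\}$, we again get $\Err(\widehat V;\nu)\ge\frac14(8N)^{-2}$.

\step{Normalization}
We have $\|\varrho\|_{2m}\le C\sqrt d$. Using the Cauchy--Schwarz inequality for $\mu_\pm$, all the measures above satisfy $\|\mu\|_m\le\Lambda$, where $\Lambda=C\sqrt d$ and $C$ depends only on $m$. Push them forward by $y\mapsto y/\Lambda$, and replace the kernel by $\kappa(\Lambda x,\Lambda y)/(\Lambda\sqrt d)$. Then $\mom_\nu\le2$ and $V\in\mathcal C(1,1/2)$. Squared errors are divided by $\Lambda^2d$. Since $N\le5L^{1/d}$, both claims follow.
\end{proof}

For all $L\le2^{d-2}$, the proof of (i) uses $N=2$, and hence the same $V$ and $\nu$. On this example, a root mean square error equal to a small multiple of $1/d$ requires more than $2^{d-2}$ Fourier frequencies. Theorem~\ref{thm:main}(i) reaches it with $O(d^4\log^3d)$ test functions.

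\end{document}
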